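# The best basis for regression with unknown singularities

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G05; Secondary 62G20, 41A46, 42C40.

*Key words and phrases.* Minimax risk, best basis, piecewise analytic functions, wavelet method, $N$-term approximation.

**Abstract**

A piecewise analytic function of exponential type $\pi W$ is observed in white noise of variance $\sigma^2/n$. The positions and types of its $M$ singularities are unknown. We determine how well it can be recovered by selecting empirical coefficients in the best of all Riesz bases. With $D_n=\pi^{-2}\log^2n$, the minimax risk is asymptotically $\sigma^2(W+MD_n)/n$. A basis independent of $n$ and $W$ can achieve $\sigma^2(AW+BMD_n)/n$ if and only if $1/A+8/B\le1$. The best basis depending on $n$ and $W$ achieves $A=1$, $B=\pi/2$. We also show that the best rate of $N$-term approximation of cusps of order $\alpha$ in a fixed basis is $\exp\{-(\frac\pi4+o(1))\sqrt{(\alpha+1/2)N}\}$.

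## 1 Introduction

The main reason for using wavelets in statistics is that one basis copes both with the smooth part of a signal and with its singularities, wherever they are. For Besov classes, Donoho (1993) proved that no other orthonormal basis gives an essentially better rate. In this paper we compare all bases at the level of exact constants, for piecewise analytic functions. The observations are

$$dX_n(t)=f(t)\,dt+\varepsilon\,dw(t),\quad t\in[0,1],\qquad \varepsilon=\sigma/\sqrt n, \tag{1}$$

where $w$ is a Wiener process and $n\to\infty$. We write $r_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|^2$ for the minimax $\mathbf L_2$-risk.

Our starting point is Golubev (1998). His class $\mathcal F^M(W,P)$ consists of functions with $M$ pieces, each of the form $\int_{-\pi W}^{\pi W}e^{it\xi}g(\xi)\,d\xi$ with $\|g\|^2\le P$. He showed that hard thresholding comes arbitrarily close to the minimax risk $\sigma^2W_n/n$, constant included, when $W_n/\log^3n\to\infty$. His basis changes with the problem: the order of the wavelet grows like $\log n$, and the coarsest scale is matched to $W_n$. This raises three questions. Must the basis change? What is the least cost of a singularity in a basis? Does efficiency on the smooth part increase this cost?

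We answer them for a class which admits singularities of general type. Identify $[0,1]$ with $\mathbb T=\mathbb R/\mathbb Z$. For a finite set $T\subset\mathbb T$ and $W\ge0$, let $\mathcal K(T,W)$ consist of the real 1-periodic functions which extend analytically to $\{z:\operatorname{Re}z\notin T+\mathbb Z\}$ and satisfy $|f(z)|\le e^{\pi W|\operatorname{Im}z|}$ there. Put

$$\mathcal G^M(W,P)=\bigcup_{1\le|T|\le M}Q\,\mathcal K(T,W),\qquad Q=\sqrt{2\pi P(1+W)}.$$

By the Cauchy–Schwarz inequality, $\mathcal F^M(W,P)\subset\mathcal G^M(W,P)$. Besides jumps, the larger class allows singularities such as $|t|^\alpha$, $t\log|t|$ and $\sin\log|t|$. Throughout the paper $M\ge1$ and $P>0$ are fixed, $0\le W_n=o(n)$, and

$$D_n=\pi^{-2}\log^2n.$$

The following theorem is our benchmark.

**Theorem 1** *As $n\to\infty$,*
$$r_n(\mathcal G^M(W_n,P))=(1+o(1))\,\varepsilon^2(W_n+MD_n).$$

Our main result says that a fixed basis multiplies these two terms by factors $A$ and $B$ with $1/A+8/B\le1$, and that every such pair can be achieved.

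Root-exponential approximation of singularities is classical for rational functions (Newman (1964), Stahl (2003)) and for splines of variable degree (DeVore & Scherer (1980)). Darrow (2026) found the exact exponent for sums of Gaussians. In all these methods the approximating functions are fitted to the position of the singularity. Dahlke & Raasch & Sieber (2020) and Oswald (2020) obtained subexponential upper bounds for model singularities in redundant quarklet frames.

Lower bounds valid for all orthonormal bases go back to Kashin (1985), (2002), whose idea of averaging over a family of functions we use. For indicators of intervals his bound is exponential in the number of terms, as it must be in view of the Haar basis. Our obstruction comes from the logarithmic integral, which is known to limit the decay of a single band-limited function; see Ingham (1934) and Dziubański & Hernández (1998). We apply it in a sharp form to each element of an arbitrary basis, and add up the results by a dimension count in the spirit of Landau (1967).

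## 2 Main results

By a *basis* we mean a Riesz basis $\Phi=\{\varphi_p\}$ of the real space $\mathbf L_2(\mathbb T)$. Let $\{\varphi_p^*\}$ be the dual basis and let $\kappa(\Phi)$ be the least $\kappa$ such that

$$\kappa^{-1}\|f\|^2\le\sum_p\langle f,\varphi_p\rangle^2\le\kappa\|f\|^2. \tag{2}$$

Orthonormal bases are those with $\kappa(\Phi)=1$. A *selection estimator* is

$$\tilde f=\sum_{p\in S}X_p\varphi_p^*,\qquad X_p=\int_0^1\varphi_p\,dX_n, \tag{3}$$

where the finite set $S$ may depend on the data in any way. Hard thresholding, block hard thresholding and tree pruning are examples. Denote by $r_n(\Phi,\mathcal F)$ the minimax risk among the estimators (3).

We now describe the optimal basis. Let $q_m$ be the largest power of two not exceeding $\log_2(m+2)$. Divide each interval $[2^m,2^{m+1}]$, $m\ge0$, into $q_m$ equal *bands*, and add the band $[0,1]$. Denote the endpoints by $0=\xi_0<\xi_1<\dots$ and put $\Delta_j=\xi_{j+1}-\xi_j$. Then $\Delta_j$ is an integer dividing $\xi_j$, $\Delta_{j+1}/\Delta_j\in\{1,2\}$, and $\Delta_j/\xi_j\to0$.

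Take a smooth $v\ge0$ which vanishes on $(-\infty,-1/4]$ and satisfies $v^2(x)+v^2(-x)=1$. Put

$$b_0(\xi)=v(1-\xi),\qquad b_j(\xi)=v\Big(\frac{\xi-\xi_j}{\Delta_{j-1}}\Big)\,v\Big(\frac{\xi_{j+1}-\xi}{\Delta_j}\Big).$$

Let $\chi_j(k)=1$ for even $j$ and $\chi_j(k)=-i\operatorname{sgn}k$ for odd $j$. Define

$$\psi_{jl}(t)=\frac1{\sqrt{2\Delta_j}}\sum_{k\in\mathbb Z}\chi_j(k)b_j(|k|)e^{2\pi ik(t-x_{jl})},\qquad x_{jl}=\frac l{2\Delta_j},\quad 0\le l<2\Delta_j.$$

These are Meyer wavelets with narrow bands (cf. Auscher (1992)). For $j\ge1$ put $a_j=\xi_j-\Delta_j$ and

$$g_j(z)=\frac{\chi_j(1)}{\sqrt{2\Delta_j}}\int b_j(a_j+\xi)e^{2\pi i\xi z}\,d\xi .$$

To *modify* the band $j$, choose $\gamma_j\in[0,a_j]$ and a bounded analytic function $\Lambda_j$ in the upper half-plane, and replace $\psi_{jl}$ by

$$\varphi_{jl}(t)=2\operatorname{Re}\sum_{m\in\mathbb Z}E_j(t-x_{jl}+m),\qquad E_j(z)=g_j(z)\,e^{2\pi i\gamma_jz}\,\Lambda_j\big(2\pi(a_j-\gamma_j)z\big). \tag{4}$$

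By the Poisson summation formula, an unmodified band corresponds to $\gamma_j=a_j$, $\Lambda_j=1$. Our main multiplier is

$$\Lambda^{(1)}(z;\lambda)=\exp\Big\{-\lambda\,\Omega\Big(\frac{\pi z}{4\lambda}\Big)\Big\},\qquad \Omega(z)=\frac{2z}{\pi i}\int_1^\infty\frac{t^{2/3}-1}{t^2-z^2}\,dt.$$

For $\beta\ge1/2$ and $0<\vartheta\le1$, the system $\Phi(\beta,\vartheta)$ is obtained by modifying all bands $j\ge j_0$, where $j_0$ is large, with

$$\Lambda_j=\Lambda^{(1)}(\cdot\,;\lambda_j),\qquad\lambda_j=\beta\log\xi_j,\qquad\gamma_j=(1-\vartheta)a_j .$$

The parameter $\lambda_j$ plays the role of the order of the wavelet. It grows with the resolution level and does not depend on $n$.

Next we describe the estimator. Given $W$ and a large $L$, call a band *low* if $\xi_j\le L$ or $2\gamma_j+\Delta_j<W$. The set $S(T,W,L)$ contains all indices of the low bands. From every other band with $\xi_j^\beta\le e^L$ it contains the indices with

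$$\operatorname{dist}(x_{jl},T)\le h_j+\frac1{\Delta_j},\qquad h_j=\frac{2L^{3/2}}{\pi^2\lambda_j^{1/2}(a_j-\gamma_j)}. \tag{5}$$

Let $W$ run over $0,1,\dots,n$. Let $T$ run over the nonempty subsets of $n^{-3}\mathbb Z/\mathbb Z$ with at most $\log\log n$ points, and take

$$L=\tfrac12\log\big(n(1+W)\big)+\sqrt{\log n}. \tag{6}$$

The estimator $f_n$ is (3) with the set $S=S(T,W,L)$ that minimizes $\sum_{p\in S}(2\varepsilon^2\|\varphi_p\|^2-X_p^2)$. It does not depend on $M$, $W_n$ or $P$.

**Theorem 2** *Let $0<A,B<\infty$.*

- *A basis $\Phi$ such that*
$$r_n(\Phi,\mathcal G^M(W_n,P))\le(1+o(1))\,\varepsilon^2(AW_n+BMD_n) \tag{7}$$
*for every sequence $W_n=o(n)$ exists if and only if*
$$\frac1A+\frac8B\le1. \tag{8}$$
*Under (8), the bound is achieved by $f_n$ in the basis $\Phi(1/2,1-1/A)$.*

- *For every fixed $W\ge0$,*
$$\min_\Phi\ \limsup_{n\to\infty}\frac{r_n(\Phi,\mathcal G^M(W,P))}{r_n(\mathcal G^M(W,P))}=8,$$
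*and the minimum is attained by $\Phi(1/2,1)$.*

Taking $A=B$, we see that over all bandwidths the best fixed basis loses exactly the factor 9. A basis that changes with the problem does better, but it too pays for singularities.

**Theorem 3** *For every fixed $\kappa>1$,*
$$\inf_{\Phi:\ \kappa(\Phi)\le\kappa}r_n(\Phi,\mathcal G^M(W_n,P))=(1+o(1))\,\varepsilon^2\Big(W_n+\frac\pi2MD_n\Big).$$
*Hence selection in such bases can be asymptotically minimax if and only if $W_n/\log^2n\to\infty$.*

The obstruction behind Theorem 2 is already present for a two-parameter family. Let $\mathcal C_\alpha$ consist of all translates of the periodic functions given on $(0,1)$ by $(2\sin\pi t)^\alpha\cos(\pi\alpha t+\phi)$, $\phi\in\mathbb R$. Each has one cusp, of the form $c_+t_+^\alpha+c_-t_-^\alpha$. Let $\sigma_N(\Phi,\mathcal C_\alpha)$ be the supremum over $f\in\mathcal C_\alpha$ of the $\mathbf L_2$-distance from $f$ to the linear combinations of $N$ functions $\varphi_p^*$.

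**Theorem 4** *For every non-integer $\alpha>0$,*
$$\max_\Phi\ \liminf_{N\to\infty}\frac{-\log\sigma_N(\Phi,\mathcal C_\alpha)}{\sqrt N}=\frac\pi4\sqrt{\alpha+\frac12},$$
*and the maximum is attained by $\Phi(\alpha+1/2,1)$.*

All the lower bounds apply in particular to orthonormal bases. The optimal bases can be taken with $\kappa(\Phi)$ arbitrarily close to 1, but we do not know whether exactly orthonormal bases give the same constants. The lower bounds use singularities other than jumps, and we do not claim them for the smaller class $\mathcal F^M(W,P)$.

Below, $C$ and $c$ are positive constants which may depend on fixed parameters, but not on $n$, $L$, $W$ or the index of a basis function.

## 3 Proof of Theorem 1

We first recall a standard property of Mallows' criterion (cf. Kneip (1994)).

**Lemma 1** *Let $Y=\theta+\varepsilon Z$, where $\theta$ belongs to a Hilbert space and $Z$ is a centered Gaussian noise with covariance $\Gamma$, $\|\Gamma\|\le2$. Let $\Pi_1,\dots,\Pi_K$ be orthogonal projections of finite rank. Put $d_s=\operatorname{tr}\Pi_s\Gamma$ and $\rho_s=\|\theta-\Pi_s\theta\|^2+\varepsilon^2d_s$. If $\hat s$ minimizes $2\varepsilon^2d_s-\|\Pi_sY\|^2$, then for any $\delta>0$*
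$$\mathbf E\|\Pi_{\hat s}Y-\theta\|^2\le(1+\delta)\min_s\rho_s+C_\delta\,\varepsilon^2\log(2K).$$

Proof. Up to a term independent of $s$, the criterion equals $\rho_s+\eta_s-\zeta_s$, where $\eta_s=2\varepsilon\langle\theta-\Pi_s\theta,Z\rangle$ and $\zeta_s=\varepsilon^2(\|\Pi_sZ\|^2-d_s)$. The loss of $\Pi_sY$ is $\rho_s+\zeta_s$. The usual tail bounds for Gaussian linear and quadratic forms give
$$\mathbf P\{|\eta_s|+|\zeta_s|>\delta\rho_s+C_\delta\varepsilon^2x\}\le4e^{-x}.$$
So $V=\max_s(|\eta_s|+|\zeta_s|-\delta\rho_s)_+$ has expectation at most $C_\delta\varepsilon^2\log(2K)$. Now $(1-\delta)\rho_{\hat s}\le(1+\delta)\rho_s+2V$ for all $s$, and the loss is at most $(1+\delta)\rho_{\hat s}+V$. It remains to rename $\delta$. □

To count degrees of freedom we pass to a strip. For $J=(a,b)$ with $|J|\le1$, the function $w=\log\tan\frac{\pi(z-a)}{2|J|}$ maps $\{\operatorname{Re}z\in J\}$ conformally onto $\{|\operatorname{Im}w|<\pi/2\}$. The formula
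$$Uf(w)=f(z)\sqrt{|J|/(\pi\cosh w)}$$
defines an isometry of $\mathbf L_2(J)$ onto $\mathbf L_2(\mathbb R)$.

We use the theorem of Lyubarskii (1992) and Seip & Wallstén (1992): the system
$$G_{s,\xi}(w)=e^{i\xi w-(w-s)^2/2},\qquad(s,\xi)\in\mathbb Z\times2\pi\mu\mathbb Z,$$
is a frame of $\mathbf L_2(\mathbb R)$ if $\mu<1$, and a Riesz sequence if $\mu>1$. Let $\Sigma_L$ be the set of lattice points with $|s|+\pi|\xi|\le2L$. It has $(1+o(1))4L^2/(\pi^2\mu)$ elements.

For $W=0$ the next lemma belongs to the theory of widths of Hardy classes; see Burchard & Höllig (1985) and Wilderotter (1992).

**Lemma 2** *Let $\delta>0$ and $L\ge L_\delta$. For any $J$ and $W\ge0$ there is a subspace of $\mathbf L_2(J)$ of dimension at most $W|J|+(1+\delta)4L^2/\pi^2$ with the following property. It approximates within $(1+W)e^{-L}$ every real $f$ which is analytic for $\operatorname{Re}z\in J$ and bounded there by $e^{\pi W|\operatorname{Im}z|}$.*

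Proof. Let first $W=0$, and take $\mu<1$ close to 1. Shift the line of integration towards the boundary of the strip and use $|\cosh(x+iy)|\ge|\sinh x|$. This gives
$$|\langle Uf,G_{s,\xi}\rangle|\le Ce^{-(|s|+\pi|\xi|)/2}.$$
Hence $Uf$ lies within $C\sqrt Le^{-L}$ of the span of the canonical dual frame elements indexed by $\Sigma_L$. This span is invariant under conjugation, so its real elements form a real space of dimension at most $|\Sigma_L|$.

In general, put $m=\lfloor W|J|\rfloor+1$ and $g(z)=\cos(\pi m(z-a)/|J|)$. Let $x_1,\dots,x_m$ be the zeros of $g$ in $J$. The function
$$f_1(z)=\frac{f(z)}{g(z)}-\sum_{k=1}^m\frac{f(x_k)}{g'(x_k)(z-x_k)}$$
is analytic for $\operatorname{Re}z\in J$. Outside the discs $|z-x_k|\le|J|/(4m)$ each of its $m+1$ terms is bounded by $C$. By the maximum principle, $|f_1|\le Cm$. Apply the first case to $f_1$, multiply the resulting space by $g$, and adjoin the $m$ functions $g(t)/(t-x_k)$. Replacing $L$ by $L+\log L$ completes the proof. □

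**Proof of Theorem 1.** Write $W=W_n$ and take $L=\frac12\log n+\frac32\log(1+W)$. Then
$$4L^2=\log^2n+o(W+\log^2n). \tag{9}$$
To every collection of at most $M$ disjoint arcs with endpoints in $n^{-2}\mathbb Z$ attach the direct sum of the spaces from Lemma 2. There are $n^{O(1)}$ collections. Given $f$, shrink each of its arcs of analyticity to the largest grid arc inside it. The squared distance from $f$ to the corresponding space is at most
$$MQ^2\big((1+W)^2e^{-2L}+2n^{-2}\big)=O(1/n).$$
Lemma 1 and (9) now give the upper bound.

For the lower bound, recall that the minimax risk over a $d$-dimensional ball of radius $r$ is $(1+o(1))d\varepsilon^2$ when $r^2/(d\varepsilon^2)\to\infty$. Indeed, the ball contains a cube whose side divided by $\varepsilon$ tends to infinity.

Let $V_0$ be the space of real trigonometric polynomials of degree at most $W/2$. Then $W-1\le\dim V_0\le W+1$, and
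$$|f(z)|\le\sqrt{W+1}\,\|f\|\,e^{\pi W|\operatorname{Im}z|},\qquad f\in V_0. \tag{10}$$
So the class contains a ball of $V_0$ of fixed radius. This settles the case $W>\log^3n$.

Let $W\le\log^3n$. Take $L=(1/2-\eta)\log n$ with a small $\eta>0$, take $\mu>1$, and divide $\mathbb T$ into $M$ equal arcs. On each arc consider the functions $U^{-1}G_{s,\xi}$ with $(s,\xi)\in\Sigma_L$ and $|s|\ge\sqrt L$, extended by zero to the other arcs. Their analytic extensions are bounded by $Ce^L$. The real functions in their span form a space $V_1$ of dimension $(1+o(1))4ML^2/(\pi^2\mu)$.

By the Riesz property, the coefficients of a unit vector $f\in V_1$ have $\ell_1$-norm at most $CL$. Therefore $|f(z)|\le CLe^L$, and all but $o(1)$ of the energy of $f$ lies on the set where $|w|>\sqrt L/2$. This set has measure $O(e^{-\sqrt L/2})$ in $\mathbb T$. By (10), unit vectors of $V_0$ have energy $o(1)$ on it. Thus $V_0$ and $V_1$ are asymptotically orthogonal, and the class contains the ball of $V_0+V_1$ of radius $ce^{-L}/L$. The risk is therefore at least $(1-o(1))\varepsilon^2(\dim V_0+\dim V_1)$. Let $\eta\to0$ and $\mu\to1$. □

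## 4 Proof of the upper bounds

We begin with the unmodified system.

**Lemma 3** *The functions $\psi_{jl}$ form an orthonormal basis. For $y=\operatorname{Im}z\ge0$,*
$$|g_j(z)|\le C\Delta_j^{1/2}(1+\Delta_j|z|)^{-4}e^{-4\Delta_jy}. \tag{11}$$

Proof. Summing over $l$, we obtain
$$\sum_{j,l}\hat\psi_{jl}(k)\overline{\hat\psi_{jl}(k')}=\sum_j\chi_j(k)\overline{\chi_j(k')}\,b_j(|k|)\,b_j(|k'|)\,\mathbf 1\{k\equiv k'\bmod2\Delta_j\}.$$
For $k=k'$ this equals 1. For $k>k'$ the supports of the $b_j$ allow nonzero terms only if $k=\xi_j+r$ and $k'=-\xi_j+r$ for some $j\ge1$. These terms come from the bands $j-1$ and $j$. They equal $\pm v(r/\Delta_{j-1})v(-r/\Delta_{j-1})$ with opposite signs, so they cancel. Thus the Parseval identity holds. Since $\sum_kb_j^2(|k|)=2\Delta_j$, all $\psi_{jl}$ have norm 1, and hence they form an orthonormal basis.

The function $b_j(a_j+\cdot)$ is supported in $[3\Delta_j/4,9\Delta_j/4]$, and its $r$-th derivative is $O(\Delta_j^{-r})$. Integration by parts gives (11). □

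The next lemma provides multipliers which imitate $e^{it}$ near the origin but are very small far from it.

**Lemma 4** *For $\lambda\ge2$, the function $\Lambda^{(1)}=\Lambda^{(1)}(\cdot\,;\lambda)$ and a suitable function $\Lambda^{(2)}=\Lambda^{(2)}(\cdot\,;\lambda)$ are analytic and bounded by $C$ in the upper half-plane. Both satisfy*
$$|\Lambda(t)-e^{it}|\le C(1+t^2)/\lambda \tag{12}$$
*on the real line. Moreover,*
$$|\Lambda^{(1)}(z)|\le e^{\lambda-L}\ \text{ if }\ |z|\ge\tfrac4\pi L^{3/2}\lambda^{-1/2},\qquad|\Lambda^{(2)}(z)|\le C\lambda e^{-\lambda}\ \text{ if }\ |\operatorname{Re}z|>\lambda. \tag{13}$$

Proof. For a bounded function, (12) needs checking only when $|t|\le\lambda/2$.

The function $\operatorname{Re}\Omega$ is the Poisson integral of $(|t|^{2/3}-1)_+$, so it is nonnegative. The Poisson integral of $\log|t|$ is $\log|z|$, so Jensen's inequality gives $\operatorname{Re}\Omega(z)\ge|z|^{2/3}-1$. This proves $|\Lambda^{(1)}|\le1$ and the first bound in (13). Since $\int_1^\infty(t^{2/3}-1)t^{-2}dt=2$, we have $\Omega(z)=-4iz/\pi+O(|z|^3)$ for $|z|\le1/2$. This proves (12).

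In the half-strip $\Pi=\{|\operatorname{Re}z|<1,\ \operatorname{Im}z>0\}$ put
$$\Omega_2(z)=-\frac{2i}\pi\log\tan\frac{\pi(1+z)}4,\qquad G(z)=(1-z^2)\,e^{iz-(\lambda-1)\Omega_2(z)}.$$
Then $\operatorname{Re}\Omega_2\ge0$ in $\Pi$, and $\operatorname{Re}\Omega_2=1$ on the vertical sides. Also $\Omega_2(0)=0$ and $\Omega_2'(z)=-i/\cos(\pi z/2)$. Hence on the sides $|G|+|G'|\le C\lambda e^{-\lambda}e^{-\operatorname{Im}z/2}$, and $G$ vanishes at the corners. It follows that the Cauchy integral of $G$ over the sides is $O(\lambda e^{-\lambda})$ uniformly in the plane. Define
$$\Lambda^{(2)}(\lambda z)=\frac1{2\pi i}\int_{-1}^1\frac{G(t)\,dt}{t-z}.$$
By Cauchy's formula this equals $G(z)\mathbf 1\{z\in\Pi\}+O(\lambda e^{-\lambda})$. Boundedness and (13) follow. So does (12), because $|G(t)-e^{i\lambda t}|\le C\lambda t^2$ for $|t|\le1/2$. □

We can now define the *tuned* system used in Theorem 3. Take $W=W_n$, $\beta=1/2$, and $L$ from (6). Call a band low if $\xi_j\le L$ or $a_j<W/2+\Delta_j$. Modify only the other bands with $\xi_j\le e^{2L}$, using
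$$\Lambda_j=\Lambda^{(2)}(\cdot\,;\lambda_j),\qquad\lambda_j=L+L^{3/4}-\tfrac12\log\xi_j,\qquad\gamma_j=W/2.$$
The sets $S(T,W,L)$ are defined as before, with $h_j=\lambda_j/(2\pi(a_j-\gamma_j))$ in (5).

Both systems are small perturbations of $\{\psi_{jl}\}$.

**Lemma 5** *Let $\mathcal R\psi_{jl}=\varphi_{jl}-\psi_{jl}$. For $\Phi(\beta,\vartheta)$ the operator $\mathcal R$ is compact, and $\|\mathcal R\|\to0$ as $j_0\to\infty$. For the tuned system $\|\mathcal R\|\to0$ as $n\to\infty$. In particular, both are bases with $\kappa(\Phi)$ arbitrarily close to 1.*

Proof. By (11) and (12), for a modified band in $[2^m,2^{m+1}]$,
$$|E_j(t)-g_j(t)e^{2\pi ia_jt}|\le Cq_m^2\lambda_j^{-1}\Delta_j^{1/2}(1+\Delta_j|t|)^{-2}.$$
Hence the differences $d_{jl}=\varphi_{jl}-\psi_{jl}$ satisfy
$$\sum_l\langle f,d_{jl}\rangle^2\le\sum_l\|d_{jl}\|_1\int f^2|d_{jl}|\le Cq_m^4\lambda_j^{-2}\|f\|^2 .$$
Now sum over the modified bands. In the first case we get a tail of the convergent series $C\sum q_m^5m^{-2}$, which also shows that $\mathcal R$ is a norm limit of operators of finite rank. In the second case we get $O(L^{-1/2}\log^5L)$. □

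The next lemma shows that the sets $S(T,W,L)$ contain all significant coefficients, and counts their elements. In it $\beta$ is the parameter of the basis. For $\beta=1/2$, condition (14) is just $f\in\mathcal K(T,W)$.

**Lemma 6** *Let $1\le|T|\le M$. Let $f$ be real, periodic and analytic for $\operatorname{Re}z\notin T+\mathbb Z$, with*
$$|f(z)|\le\operatorname{dist}(z,T+\mathbb Z)^{\beta-1/2}\,e^{\pi W|\operatorname{Im}z|}. \tag{14}$$
*Let $|T'|\le M$, and let every point of $T$ be within $e^{-L/\beta}$ of $T'$. Then, for $S=S(T',W,L)$ and $L\to\infty$,*
$$\sum_{p\notin S}\langle f,\varphi_p\rangle^2\le CL^2e^{-2L}. \tag{15}$$
*Outside the low bands, $S$ has at most $(1+o(1))16ML^2/(\pi^2\beta\vartheta)$ elements for $\Phi(\beta,\vartheta)$, and at most $(1+o(1))2ML^2/\pi$ elements for the tuned basis.*

Proof. We have $\langle f,\varphi_{jl}\rangle=2\operatorname{Re}\int_{\mathbb R}f(t)E_j(t-x_{jl})\,dt$. If the band is not low, then $2\gamma_j+\Delta_j\ge W$. By (11), the exponential factors in the integrand are then bounded by $e^{-(4-\pi)\Delta_jy}$ at height $y$. Replace the integral between consecutive points of $T+\mathbb Z$ by the integrals over the two vertical rays above them. This gives
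$$|\langle f,\varphi_{jl}\rangle|\le C\Delta_j^{-\beta}\sum_{\tau\in T+\mathbb Z}\frac{\sup_{y>0}\big|\Lambda_j\big(2\pi(a_j-\gamma_j)(\tau-x_{jl}+iy)\big)\big|}{(1+\Delta_j|\tau-x_{jl}|)^4}.$$

Suppose that $\xi_j^\beta\le e^L$ and $(j,l)\notin S$. Then $\operatorname{dist}(x_{jl},T)>h_j$, and by (13) the suprema are at most $C\xi_j^\beta e^{-L}$. So the band contributes at most $C(\xi_j/\Delta_j)^{2\beta}e^{-2L}$ to (15). There are $O(L\log L)$ such bands, and $\xi_j/\Delta_j=O(\log L)$ for them. Each higher band contributes at most $C\Delta_j^{-2\beta}$. Summation proves (15).

Each point of $T'$ adds at most $4\Delta_jh_j+5$ indices from the band $j$. Note that $\Delta_j/a_j=(1+o(1))\log(\xi_{j+1}/\xi_j)$. For $\Phi(\beta,\vartheta)$ we therefore obtain
$$\sum_j4\Delta_jh_j=\frac{8L^{3/2}}{\pi^2\vartheta}\sum_j\frac{\Delta_j}{a_j\sqrt{\lambda_j}}\le(1+o(1))\frac{8L^{3/2}}{\pi^2\vartheta}\int_0^L\frac{d\lambda}{\beta\sqrt\lambda}=(1+o(1))\frac{16L^2}{\pi^2\beta\vartheta}.$$
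For the tuned basis, $4\Delta_jh_j=2\lambda_j\Delta_j/(\pi(a_j-W/2))$. There are $O(\log^2L)$ modified bands with $a_j\le LW$, and each gives $O(L)$. The others give at most
$$(1+o(1))\frac2\pi\int_0^{2L}\Big(L+L^{3/4}-\frac s2\Big)ds=(1+o(1))\frac{2L^2}\pi.\qquad\square$$

**Proof of the upper bounds in Theorems 2–4.** Let (8) hold and $\vartheta=1-1/A$, so that $8/\vartheta\le B$. Given $f\in\mathcal G^M(W_n,P)$, take $W=\lceil W_n\rceil$ and round the singular points of $f$ to the grid $n^{-3}\mathbb Z$. Apply Lemma 6 to $f/Q$. The squared coefficients of $f$ outside the resulting set $S$ sum to at most $CQ^2L^2e^{-2L}=o(1/n)$.

The bands $0,\dots,j$ contain $2\xi_{j+1}$ functions. Hence the low bands contain at most $(1+o(1))AW+O(L)$ functions. Since (9) also holds for the choice (6),
$$|S|\le(1+o(1))(AW_n+8MD_n/\vartheta).$$
By Lemma 5, $\|\varphi_p\|\to1$, so $\sum_{p\in S}\|\varphi_p\|^2=(1+o(1))|S|$. The logarithm of the number of competing sets is $O(\log n\log\log n)=o(D_n)$. Lemma 1, applied to the sequence $(X_p)$, shows that the errors $e_p=\langle f_n-f,\varphi_p\rangle$ satisfy
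$$\mathbf E\sum_pe_p^2\le(1+o(1))\,\varepsilon^2(AW_n+8MD_n/\vartheta).$$

Finally, $\varphi_p^*=(I+\mathcal R^*)^{-1}\psi_p$, and $(I+\mathcal R^*)^{-1}-I$ is compact. So for each $\delta>0$ there is a finite set $S_\delta$ such that
$$\|f_n-f\|^2\le(1+\delta)\sum_pe_p^2+C_\delta\sum_{p\in S_\delta}e_p^2 .$$
For large $n$ all competing sets contain $S_\delta$, and the last sum has expectation $O(\varepsilon^2)$. This proves (7).

For fixed $W$ and $\vartheta=1$ the low bands contain $O(L)$ functions, and the same argument gives the risk $(8+o(1))\varepsilon^2MD_n$.

In the tuned basis we select only over $T$. The low bands contain at most $(1+o(1))W_n+O(L)$ functions, and $\kappa(\Phi)\to1$. Lemmas 1 and 6 give the upper bound in Theorem 3.

The elements of $\mathcal C_\alpha$ are the functions $\operatorname{Re}[e^{i\phi}(1-e^{2\pi i(t-\tau)})^\alpha]$. Up to a constant factor they satisfy (14) with $T=\{\tau\}$, $W=2\alpha$ and $\beta=\alpha+1/2$. By Lemma 6, $(1+o(1))16L^2/(\pi^2\beta)$ terms in $\Phi(\beta,1)$ approximate them within $CLe^{-L}$. This is the rate in Theorem 4. □

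## 5 Proof of the lower bounds

In this section $\Phi$ is any basis with $\kappa(\Phi)\le\kappa$, where $\kappa$ is fixed. We first show that a selection estimator pays $\varepsilon^2$ for each coefficient that can be significant.

**Lemma 7** *Fix $0<\eta<1/2$ and put $L=(1/2-\eta)\log n$. Suppose that $r_n(\Phi,\mathcal G^M(W,P))<\varepsilon^2\rho$, and let $f_1,\dots,f_m\in\mathcal K(T,W)$ with $|T|\le M$. If $\rho,m\le n^{\eta/4}$, then, uniformly,*
$$\sum_p\min\Big(1,\ e^{2L}\sum_{j=1}^m\langle f_j,\varphi_p\rangle^2\Big)\le(1+o(1))\rho .$$

Proof. Take an estimator (3) with risk at most $\varepsilon^2\rho$, and any $f$ in the class. Write $\theta_p=\langle f,\varphi_p\rangle$ and $X_p=\theta_p+\varepsilon Z_p$. Then $\langle\tilde f-f,\varphi_p\rangle$ equals $\varepsilon Z_p$ for $p\in S$ and $-\theta_p$ otherwise. By (2),
$$c\sum_p\min(\theta_p^2,\varepsilon^2)\le\sum_p\mathbf E\min(\theta_p^2,\varepsilon^2Z_p^2)\le\kappa\varepsilon^2\rho. \tag{16}$$

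Let $S_0=\{p:|\theta_p|>n^{\eta/4}\varepsilon\}$. Markov's inequality gives $\mathbf P\{S_0\not\subset S\}\le\kappa\rho n^{-\eta/2}=o(1)$. When $S_0\subset S$, the error $\tilde f-f$ and the noise $\varepsilon\,dw$ have the same projection on the span of $\{\varphi_p:p\in S_0\}$. The squared norm of the projected noise is $\varepsilon^2$ times a $\chi^2$ variable with mean $|S_0|$ and second moment at most $3|S_0|^2$. Hence $|S_0|\le(1+o(1))\rho$. Using (16) for $p\notin S_0$, we get
$$\sum_p\min(1,n^{1-\eta}\theta_p^2)\le(1+o(1))\rho .$$

Average this inequality over $f=Qm^{-1}\sum\zeta_jf_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$. For a given $p$, condition on all $\zeta_j$ except the one with the largest $|\langle f_j,\varphi_p\rangle|$. With probability at least $1-\delta$ we then have $\theta_p^2\ge\delta^2Q^2m^{-3}\sum_j\langle f_j,\varphi_p\rangle^2$. The choice $\delta=n^{-\eta/9}$ finishes the proof. □

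Our test functions have a one-sided spectrum. Let $u(t)=\sum_{k\ge0}u_ke^{2\pi ikt}$, where $|u_k|\asymp k^{-\beta-1/2}$ for $k\ge1$ and $\beta\ge1/2$. For $z=\tau+iy$ with $y\ge0$ put
$$F_p(z)=\sum_{k\ge0}\bar u_k\hat\varphi_p(k)e^{2\pi ikz}=\int_0^1\varphi_p(t)\,\overline{u(t-\tau+iy)}\,dt. \tag{17}$$
Thus a coefficient of $u(\cdot-\tau)$ extends to a bounded analytic function of the position $\tau$. This is the fact on which the lower bounds rest.

Let $H_p\ge|F_p|$ be continuous functions on $\mathbb T$. For a large $L$ put
$$\nu_p(\ell)=\int_0^1\min\big(1,e^{2\ell}H_p^2(\tau)\big)\,d\tau,\qquad\nu_p=\nu_p(L).$$
The set $\{H_p>e^{-\ell}\}$ has measure at most $\nu_p(\ell)$. We assign a frequency to each basis function by
$$k_p=\min\Big\{k\ge1:\ \sum_{j=1}^k\frac{|\hat\varphi_p(j)|^2}j>L^{-4}\nu_p\Big\},\qquad\min\emptyset=\infty .$$
If $k_p<\infty$, then $\nu_p>0$, and the Parseval identity gives, for all $y\ge0$,
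$$\nu_p\le CL^4k_p^{2\beta}e^{4\pi k_py}\int_0^1|F_p(x+iy)|^2dx. \tag{18}$$

The following lemma says that the numbers $k_p$ are at least as dense as the frequencies of the trigonometric system.

**Lemma 8** *Assume that $\sum_p\nu_p\le CL^3$. Let $k_\pm=e^{c_\pm L}$ with fixed $0<c_-<c_+<1/\beta$. Then, as $L\to\infty$:*

*i) $\|F_p\|_\infty\le C(e^{-L}+\nu_p^\beta)$;*

*ii) $\nu_p\ge L^{-5}/k_p$ whenever $k_p\le k_+$;*

*iii) if $I$ is obtained from $\{p:k_-\le k_p\le k_+\}$ by removing $O(k_-)$ indices, then for any positive decreasing function $\Psi$ on $[k_-,k_+]$*
$$\sum_{p\in I}\Psi(k_p)\ge(2-o(1))\int_{L^{10}k_-}^{k_+}\Psi(x)\,dx .$$

Proof. i) Since $\|F_p\|_\infty\le C$, we may assume $0<\nu_p<1/2$. Let $F^\circ$ be the part of (17) with $k\le1/(4\pi\nu_p)$. By the Cauchy–Schwarz inequality, $\|F_p-F^\circ\|_\infty\le C\nu_p^\beta$. By Bernstein's inequality, $|F^\circ|\ge\|F^\circ\|_\infty/2$ on an arc of length $2\nu_p$. This arc contains a point where $|F_p|\le e^{-L}$, and i) follows.

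ii) By i), $\int|F_p|^2\le C\nu_p(e^{-2L}+\nu_p^{2\beta})$. Then (18) with $y=0$ gives $(k_p\nu_p)^{2\beta}\ge cL^{-4}$.

iii) Consider the real trigonometric polynomials with frequencies $1,\dots,k$ which are orthogonal to all $\varphi_p$ with $k_p\le k$. They form a space of dimension $d\ge2k-\#\{p:k_p\le k\}$. Summing (2) over an orthonormal basis of this space, we get
$$\frac d\kappa\le2\sum_{p:\,k_p>k}\ \sum_{j=1}^k|\hat\varphi_p(j)|^2\le2kL^{-4}\sum_p\nu_p\le\frac{Ck}L .$$
So $\#\{p:k_p\le k\}\ge(2-C/L)k$. By ii), at most $CL^8k_-$ indices have $k_p<k_-$. Therefore $\#\{p\in I:k_p\le x\}\ge(2-o(1))x$ for $L^{10}k_-\le x\le k_+$, which implies iii). □

The next lemma is the heart of the paper. A fixed basis must work at all precisions $e^{-\ell}$, and the logarithmic integral of $F_p$ ties these precisions together.

**Lemma 9** *Let $\Phi$ be fixed, $H_p=|F_p|$, and $b_0=16/(\pi^2\beta)$. Suppose that*
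$$\sum_p\big[1-(1-\nu_p(\ell))^M\big]\le(Mb+o(1))\,\ell^2,\qquad\ell\to\infty. \tag{19}$$
*Then $b\ge b_0$. Suppose in addition that the numbers $\gamma_p=\min\{k\ge0:|\hat\varphi_p(k)|>e^{-2L}\}$ satisfy*
$$\#\{p:\gamma_p\le k\}\le(2A+o(1))k \tag{20}$$
*as $L\to\infty$, uniformly in $L^3\le k\le e^{L/4}$. Then $1/A+b_0/b\le1$.*

Proof. We prove both assertions together, setting $\gamma_p=0$ for the first. Fix $0<\delta<1/4$ and $R>2/\delta^2$. Put
$$k_-=e^{2L/(\beta R)},\qquad k_+=e^{\delta^2L/\beta},\qquad c_p=\int_{L/R}^{2L}\frac{\nu_p(\ell)}{\ell^3}\,d\ell .$$
By (19), $\sum_p\nu_p(2L)\le CL^2$, so Lemma 8 applies. From $\{p:k_-\le k_p\le k_+\}$ remove the $O(L^3)$ indices with $\nu_p(2L)>1/L$. For the second assertion remove also the $O(k_-)$ indices with $\gamma_p<k_-$. Call the remaining set $I$. Then (19) gives
$$\sum_{p\in I}c_p\le(b+o(1))\log(2R). \tag{21}$$
For $p\in I$ we have $\nu_p\ge e^{-L}$ by Lemma 8. Hence $\gamma_p\le k_p$, since otherwise the sum defining $k_p$ would be at most $CLe^{-4L}$.

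We claim that for large $L$ and all $p\in I$
$$(1-\delta)^3x_p+\gamma_p\le(1+\delta)k_p,\qquad\text{where}\quad x_p=\frac{b_0}{2c_p\log k_p}. \tag{22}$$
Suppose that this fails for some $p$. Write $F,\nu,k,\gamma$ for $F_p,\nu_p,k_p,\gamma_p$, and put
$$s=\beta\log k,\qquad\bar x=\frac{(1+\delta)k-\gamma}{(1-\delta)^3},\qquad\bar c=\frac8{\pi^2s\bar x},\qquad y=\frac{\sqrt L}k .$$
Then $2L/R\le s\le\delta^2L$, $\bar x\asymp k$, and $c_p<\bar c\asymp1/(kL)$. Since $\nu(\ell)$ is increasing, $\nu\le CL^2c_p\le CL/k$.

Let $\tilde F$ be the part of (17) with frequencies at least $\gamma$. Then $|F-\tilde F|\le CLe^{-2L}$. The function $G(z)=\frac12e^{-2\pi i\gamma z}\tilde F(z)$ is bounded and analytic in the upper half-plane. On the real line $|G|\le\max(|F|,CLe^{-2L})$. By Lemma 8, $|G|\le e^{-s_0}$ with $s_0=s-C\log L$.

Put $G_*=\max(|G|,e^{-L})$ on the real line. Then
$$\log G_*(t)=-s_0-\int_{s_0}^L\mathbf 1\{|G(t)|\le e^{-\ell}\}\,d\ell,\qquad\int_0^1\frac{|G|^2}{G_*^2}\,dt\le2\nu. \tag{23}$$
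Denote by $\mathcal P$ the convolution with the Poisson kernel $y/(\pi(t^2+y^2))$. For $\ell\le L$, the set $\{|G|>e^{-\ell}\}$ has measure at most $\nu(\ell)$ in each period. The kernel decreases in $|t|$, and $a/(1+a)\le\arctan a\le a$. Therefore, at every point,
$$\mathcal P\mathbf 1\{|G|\le e^{-\ell}\}\ge\frac2\pi\Big(\arctan\frac{2y}{\nu(\ell)}-\arctan2y\Big)\ge\frac{4y}\pi\Big(\frac1{\nu(\ell)+2y}-1\Big).$$
By the Cauchy–Schwarz inequality,
$$\int_{s_0}^L\frac{d\ell}{\nu(\ell)+2y}\ge\frac{\big(\int_{s_0}^L\ell^{-3/2}d\ell\big)^2}{\int_{s_0}^L(\nu(\ell)+2y)\ell^{-3}d\ell}\ge\frac{4(1-\delta)^2}{s\,(\bar c+y/s_0^2)}=(1-o(1))\frac{\pi^2}2(1-\delta)^2\bar x,$$
because $y/s_0^2=o(\bar c)$. Since $L=o(\bar x)$, it follows from (23) that
$$\mathcal P\log G_*\le-s_0-2\pi y(1-\delta)^3\bar x .$$

The subharmonicity of $\log|G|$ and Jensen's inequality give
$$|G(\cdot+iy)|^2\le\exp\big(\mathcal P\log|G|^2\big)\le\exp(2\mathcal P\log G_*)\;\mathcal P\big(|G|^2/G_*^2\big).$$
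Integrate over a period, use (23), and return from $G$ to $F$. We obtain
$$\int_0^1|F(x+iy)|^2dx\le L^C\nu\,k^{-2\beta}e^{-4\pi(1+\delta)ky}+CL^2e^{-4L}.$$
Now (18) gives $\nu\le L^Ce^{-4\pi\delta\sqrt L}\nu+e^{-2L}$. This contradicts $\nu\ge e^{-L}$ and proves (22).

Let $\Psi(x)=1/(x\log x)$ and $0\le\vartheta\le1$. Since $1/(x+\gamma)\le\vartheta^2/x+(1-\vartheta)^2/\gamma$ and $\gamma_p\le k_p$, inequality (22) yields
$$\frac{(1-\delta)^3}{1+\delta}\Psi(k_p)\le\vartheta^2\frac{2c_p}{b_0}+(1-\vartheta)^2\Psi(\gamma_p).$$
For the first assertion we take $\vartheta=1$ and omit the last term.

Sum over $I$. By Lemma 8, $\sum\Psi(k_p)\ge(2-o(1))\log(\delta^2R/2)$. Under (20), summation by parts gives $\sum\Psi(\gamma_p)\le(2A+o(1))\log(2R)$. Use (21), and let $L\to\infty$, $R\to\infty$, $\delta\to0$ in this order. The result is
$$1\le\vartheta^2\,b/b_0+(1-\vartheta)^2A .$$
For $\vartheta=1$ this is the first assertion. The minimum of the right-hand side over $\vartheta$ is $(b_0/b+1/A)^{-1}$, which gives the second. □

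In the two statistical theorems we use
$$u(z)=e^{-\pi}(1-e^{2\pi iz})^{i},\qquad\beta=1/2. \tag{24}$$
The binomial series shows that $|u_k|\asymp1/k$. When $\operatorname{Re}z\notin\mathbb Z$, the number $1-e^{2\pi iz}$ avoids $(-\infty,0]$. So the principal branch is analytic there and $|u|\le1$. Consequently, for each $y\ge0$, the real and imaginary parts of $t\mapsto u(t+iy)$ belong to $\mathcal K(\{0\},0)$.

**Proof of Theorem 2.** It remains to prove the lower bounds. Assume (7) for a constant sequence $W_n=W$. Apply Lemma 7 to the real and imaginary parts of $u(\cdot-\tau_l)$, $l=1,\dots,M$. Average over independent uniform $\tau_l$, using
$$\min\Big(1,\sum_lV_l\Big)\ge1-\prod_l\big(1-\min(1,V_l)\big),\qquad V_l\ge0. \tag{25}$$
Since $\eta$ is arbitrary and $\nu_p(\ell)$ is monotone, we get (19) with $b=4B/\pi^2$. Here $b_0=32/\pi^2$, so Lemma 9 gives $B\ge8$. Together with Theorem 1, this proves the second part.

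Now assume (7) for all sequences. It then holds uniformly in $W\le\sqrt n$. For $L^3\le k\le e^{L/4}$ apply Lemma 7 with $\eta=1/4$, $n=\lceil e^{8L}\rceil$ and $W=2k$ to the functions $\cos2\pi jt$ and $\sin2\pi jt$, $0\le j\le k$. Each $p$ with $\gamma_p\le k$ contributes 1 to the sum, and $D_n=o(k)$. Hence (20) holds, and Lemma 9 gives (8). □

**Proof of Theorem 3.** By Theorem 1 it suffices to prove the lower bound when $W=W_n\le\log^3n$. Let $r_n(\Phi,\mathcal G^M(W,P))<\varepsilon^2\rho$. We may assume $\rho\le C\log^3n$. Put $L=(1/2-\eta)\log n$.

By Lemma 2, the set $\mathcal K=\mathcal K(\{0\},0)$ lies within $e^{-3L}$ of a space of dimension $O(L^2)$. Let $\Pi$ be the orthogonal projection on this space, and let $d$ be the dimension of the span of $\Pi\mathcal K$. Choose $f_1,\dots,f_d\in\mathcal K$ so that the volume spanned by the $\Pi f_j$ is at least half its supremum. By Cramer's rule, every $f\in\mathcal K$ lies within $(2d+1)e^{-3L}$ of a combination of the $f_j$ with coefficients in $[-2,2]$.

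Add the real and imaginary parts of (24) to this list, and put $H_p^2(\tau)=\sum_j\langle f_j(\cdot-\tau),\varphi_p\rangle^2$. Then $H_p\ge|F_p|$, and by (17)
$$|F_p(\tau+iy)|\le L^C\big(H_p(\tau)+e^{-3L}\big)\qquad\text{for all }y\ge0. \tag{26}$$

Apply Lemma 7 to the functions $f_j(\cdot-\tau_l)$, $l\le M$, together with the sines and cosines of frequency at most $W/2$. Let $I_0$ be the set of $p$ with $\sum_{0\le k\le W/2}|\hat\varphi_p(k)|^2\ge e^{-2L}$. Averaging over the $\tau_l$ and using (25), we get
$$|I_0|+\sum_{p\notin I_0}\big[1-(1-\nu_p)^M\big]\le(1+o(1))\rho. \tag{27}$$
The same application of Lemma 7 shows that the squared norms of the projections of $\varphi_p$, $p\notin I_0$, on the space $V_0$ from Section 3 sum to $O(\rho e^{-2L})=o(1)$. By (2), no unit vector of $V_0$ is orthogonal to all $\varphi_p$ with $p\in I_0$. Hence $|I_0|\ge W-1$.

By (27), $\sum\nu_p\le CL^3$, so Lemma 8 applies. Fix a small $\delta>0$ and take $k_-=e^{\delta L}$, $k_+=e^{2(1-\delta)L}$. Let $I$ be $\{p:k_-\le k_p\le k_+\}$ without the $O(L^4)$ indices which lie in $I_0$ or have $\nu_p>1/L$. We claim that for $p\in I$
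$$\nu_p\ge(1-\delta)\Psi(k_p),\qquad\text{where}\quad\Psi(x)=\frac{L-\frac12\log x}{\pi x}. \tag{28}$$

Suppose not. Drop the index $p$ and put $s=\frac12\log k$, $y=\sqrt L/k$ and $\bar\nu=(1-\delta)\Psi(k)\asymp L/k$. Lemma 8 gives $|F|\le L^Ce^{-s}$ and $\nu\ge e^{-2L}$. The open set $E=\{H>e^{-L}\}$ has measure at most $\nu<\bar\nu$. Let $J$ be one of its components, with midpoint $x_J$. By (26), $|F|\le L^Ce^{-L}$ on the vertical sides of the half-strip over $J$. The harmonic measure of these sides at $x+iy$, $x\in J$, is
$$\omega=\frac2\pi\arctan\frac{\sinh(\pi y/|J|)}{\cos(\pi(x-x_J)/|J|)}\ge\frac2\pi\arctan\frac{\pi y}{\bar\nu}=(2-o(1))\frac y{\bar\nu}.$$
By the two-constants theorem, for $x\in E$,
$$|F(x+iy)|\le L^Ce^{-s-(L-s)\omega}\le L^Ck^{-1/2}e^{-2\pi(1+\delta)ky}.$$
Outside $E$ we use (26) and $\int_{\mathbb T\setminus E}H^2\le\nu e^{-2L}$. Altogether,
$$\int_0^1|F(x+iy)|^2dx\le L^C\nu\,\big(k^{-1}e^{-4\pi(1+\delta)ky}+e^{-2L}\big).$$
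Then (18) gives $1\le L^C\big(e^{-4\pi\delta\sqrt L}+e^{4\pi\sqrt L-2\delta L}\big)$, which is false for large $L$. This proves (28).

From (27), (28) and Lemma 8 we conclude that
$$(1+o(1))\rho\ge W-1+(2-o(1))(1-\delta)M\int_{L^{10}k_-}^{k_+}\Psi(x)\,dx\ge W-1+(1-C\delta)\frac2\pi ML^2,$$
with an absolute constant $C$. Let $\delta\to0$ and $\eta\to0$. □

**Proof of Theorem 4.** Suppose that $\sigma_N(\Phi,\mathcal C_\alpha)\le e^{-a\sqrt N}$ for some $a>0$ and all large $N$. Take $N=\lceil\ell^2/a^2\rceil$. By (2), for $f\in\mathcal C_\alpha$ and large $\ell$,
$$\sum_p\min\big(1,e^{2\ell}\langle f,\varphi_p\rangle^2\big)\le N+\kappa e^{2\ell}\sigma_N^2\le\ell^2/a^2+C .$$
Let $u(t)=(1-e^{2\pi it})^\alpha$. Since $\alpha$ is not an integer, $|u_k|\asymp k^{-\alpha-1}$, so $\beta=\alpha+1/2$. The coefficients of $f=\operatorname{Re}[e^{i\phi}u(\cdot-\tau)]$ are $\operatorname{Re}[e^{-i\phi}F_p(\tau)]$. For uniform $\phi$, each has modulus at least $|F_p(\tau)|/\ell$ with probability at least $1-1/\ell$. Averaging over $\phi$ and $\tau$, we obtain (19) with $M=1$ and $b=a^{-2}$. Lemma 9 gives $a\le b_0^{-1/2}=\frac\pi4\sqrt{\alpha+1/2}$. □

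## References

[1] Auscher, P. (1992). Wavelet bases for $L^2(\mathbb R)$ with rational dilation factor. In *Wavelets and Their Applications*, Jones and Bartlett, Boston.

[2] Burchard, H.G., Höllig, K. (1985). $n$-width and entropy of $H_p$-classes in $L_q(-1,1)$. *SIAM J. Math. Anal.* **16**, 405–421.

[3] Dahlke, S., Raasch, T., Sieber, A. (2020). Exponential convergence of adaptive quarklet approximation. *J. Complexity* **59**.

[4] Darrow, D. (2026). Sharp Gaussian approximation on the line. arXiv:2612.31705.

[5] DeVore, R., Scherer, K. (1980). Variable knot, variable degree spline approximation to $x^\beta$. In *Quantitative Approximation*, Academic Press, New York.

[6] Donoho, D. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**, 100–115.

[7] Dziubański, J., Hernández, E. (1998). Band-limited wavelets with subexponential decay. *Canad. Math. Bull.* **41**, 398–403.

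[8] Golubev, G. (1998). Wavelet method and asymptotically minimax estimation of regression. Preprint, Weierstraß-Institut, Berlin.

[9] Ingham, A.E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**, 29–32.

[10] Kashin, B.S. (1985). On approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov.* **172**, 187–191.

[11] Kashin, B.S. (2002). On lower estimates for $n$-term approximation in Hilbert spaces. In *Approximation Theory: A Volume Dedicated to Blagovest Sendov*, DARBA, Sofia.

[12] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835–866.

[13] Landau, H.J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117**, 37–52.

[14] Lyubarskii, Yu.I. (1992). Frames in the Bargmann space of entire functions. *Adv. Soviet Math.* **11**, 167–180.

[15] Newman, D.J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11**, 11–14.

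[16] Oswald, P. (2020). Note on 1D quarklet approximation. INS Preprint No. 2003, Bonn.

[17] Seip, K., Wallstén, R. (1992). Density theorems for sampling and interpolation in the Bargmann–Fock space II. *J. Reine Angew. Math.* **429**, 107–113.

[18] Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* **190**, 241–306.

[19] Wilderotter, K. (1992). $n$-widths of $H_p$-spaces in $L_q(-1,1)$. *J. Complexity* **8**, 324–335.
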